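# On Parity-Based Formulations and a Further Update of the Classification of ATSP Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia and Pesneau gave a formulation of size $O(n^4)$ for the asymmetric traveling salesman problem (ATSP), called EC-MCF++, which dominates all the compact formulations classified by Öncan et al. We strengthen it in two ways, using disjunctions on the parity of sets of variables.

The first model is explicit and adds only $o(n^4)$ variables and constraints. Its linear programming relaxation is exact on every digraph with at most $n+\frac13\log_2 n$ arcs. For large $n$ there is an instance on which it has no gap, while the gap is 100% for every formulation that is invariant under relabelling the non-depot nodes and has at most $n^{\theta\log n}$ inequalities. Here $\theta>0$ is a constant, and the class includes EC-MCF++.

The second construction is randomized. For fixed $\varepsilon>0$, it turns any formulation of size $s$ into one of size $2^{O(d+1)}n^{1+\varepsilon}s$ that, with high probability, is exact on every face of dimension at most $d$ of the original relaxation. This yields a model of size $O(n^{5+\varepsilon})$ with a strictly larger bound than EC-MCF++ on every instance where the latter has a gap and an optimal face of dimension at most $\theta_\varepsilon\log n$. In both exactness results, the logarithmic order is the best possible for a compact formulation.

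## 1 Introduction

In this paper we add two models at the top of the classification of compact formulations for the asymmetric traveling salesman problem (ATSP). The survey of Öncan et al. [17] left three compact formulations undominated: those of Fox et al. [8], Sherali and Driscoll [21] and Sherali et al. [22], denoted by FGG, SD and SST. Godinho et al. [11] proved that a time-dependent flow model of size $O(n^4)$, EC-MCF++, dominates all three. Further strong flow models are due to Balma et al. [4] and Gouveia et al. [12]. Any compact model can be tightened by a fixed number of levels of the Sherali–Adams hierarchy [20]. Lee et al. [15] gave a hierarchy for the traveling salesman problem whose levels match, instance by instance, all symmetric relaxations up to a given size.

Here *symmetric* refers to the model and not to the costs: relabelling the nodes other than the depot leaves the system unchanged. As far as we know, all the models just mentioned are symmetric. We show that giving up this property allows guarantees that no compact symmetric model has.

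Consider the complete digraph with node set $V=\{1,\dots,n\}$, arc set $A$ and arc costs $c$. A *tour* is a Hamiltonian circuit, read from the depot, node 1. We call a relaxation *exact* on a set if all its points in that set are convex combinations of tours. Logarithms are in base 2. Our results are the following.

1. An explicit model HEC-MCF, of size $O(n^4)$, dominates EC-MCF++ and is exact on every digraph with at most $n+\frac13\log n$ arcs (Proposition 2.3).
2. For fixed $\varepsilon>0$, any formulation can be made exact on all faces of dimension at most $d$ of its relaxation, at the price of a factor $2^{O(d+1)}n^{1+\varepsilon}$ in size. The construction is randomized (Proposition 3.3). From EC-MCF++ we get a model of size $O(n^{5+\varepsilon})$. Its bound is strictly larger whenever EC-MCF++ has a gap and an optimal face of dimension at most $\theta_\varepsilon\log n$ (Proposition 3.4).
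3. For large $n$, neither model is dominated by a symmetric formulation of size $n^{o(\log n)}$ (Proposition 4.4).
4. A compact formulation can be exact on all digraphs with at most $n+d$ arcs only if $d=O(\log n)$ (Proposition 5.1).

Exactness on faces of dimension $d$ also follows from $d+1$ rounds of lift-and-project [3]. That multiplies the size by $n^{\Theta(d+1)}$, so it is compact only for constant $d$. In item 2 the exponent of $n$ does not depend on $d$.

The closest earlier idea is due to Kaibel et al. [14]. They combined perfect hashing with unions of polyhedra [2] to describe matchings and cycles of logarithmic cardinality, and showed that no compact symmetric description exists. A tour has $n$ arcs, so we hash only the fractional coordinates injectively and use parity to cancel the others. For item 2 we replace perfect hashing by repeated random isolation, in the spirit of Valiant and Vazirani [23]. Item 3 adapts the method of Yannakakis [24] and uses the parity systems of Grigoriev [13]; see Atserias et al. [1] for a related symmetric lower bound for Hamiltonicity. Item 4 is a reduction to a theorem of Pelleriti and Pokutta [18].

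Section 2 presents the models. Sections 3, 4 and 5 compare them with EC-MCF++, with symmetric formulations and with arbitrary formulations. Section 6 gives the resulting classification.

## 2 Parity-based formulations

We first fix the framework and describe the subproblem that both models use. The two enhancements follow.

### 2.1 A generic model

We identify tours with their incidence vectors and write $P$ for their convex hull. A *formulation* M is a finite system of linear equations and inequalities in the arc variables $x$ and, possibly, further variables $w$. It contains the assignment constraints

$$\sum_{i}x_{ij}=1\quad(j\in V),\qquad \sum_{j}x_{ij}=1\quad(i\in V),\qquad x\ge0, \tag{1}$$

and the integral points of its projection $Q(\mathrm M)$ onto the $x$ variables are precisely the tours. The *size* $|\mathrm M|$ counts variables and constraints, and *compact* means of size polynomial in $n$.

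The linear programming bound is $v(\mathrm M_L)=\min\{cx:x\in Q(\mathrm M)\}$, and OPT is the cost of an optimal tour. We say that M′ *dominates* M if $Q(\mathrm M')\subseteq Q(\mathrm M)$. The formulation M is *exact on a set* $X$ if $Q(\mathrm M)\cap X=P\cap X$. It is *exact on a digraph* $H\subseteq A$ if it is exact on the set of vectors that vanish outside $H$.

A *copy* of M has new variables $(x',w')$ and a weight $\lambda'\ge0$. Its constraints are those of M with the constant terms multiplied by $\lambda'$. If $\lambda'>0$, then $x'/\lambda'\in Q(\mathrm M)$, and we call this point the *normalized point* of the copy. If $\lambda'=0$, then $x'=0$ by (1). Also by (1), an equation $x'=x''+x'''$ between copies implies $\lambda'=\lambda''+\lambda'''$. This is the disjunctive technique of Balas [2].

We start from two known models. One is the single commodity flow model SCF of Gavish and Graves [10], of size $O(n^2)$. The other is EC-MCF++ [11]. For each node $k\ne1$, it routes one unit of flow along closed walks with $n$ arcs that start at the depot and visit $k$ once. The flow on arc $(i,j)$ in position $h$ is $z1^{hk}_{ij}$ before $k$ and $z2^{hk}_{ij}$ after $k$. These flows are coupled by

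$$z1^{hk}_{ij}+z2^{hk}_{ij}=z^h_{ij},\qquad \sum_h z^h_{ij}=x_{ij},\qquad v_j^k=\sum_{h,i}z1^{hk}_{ij},$$

$$v_j^k+v_k^j=1,\qquad v_i^j+x_{ji}+v_j^k+v_k^i\le2 .$$

Our proofs use only that EC-MCF++ is a symmetric formulation of size $O(n^4)$.

### 2.2 The parity subproblem

Let $f_1,\dots,f_r$ be linear functions of $x$ that take values in $\{0,1\}$ on tours, and let $b\in\{0,1\}$. We model the condition $\sum_t f_t(x)\equiv b\pmod 2$ by the usual flow description of the parity polytope (see Carr and Konjevod [6]).

The network has nodes $(t,p)$ for $0\le t\le r$ and $p\in\{0,1\}$. From $(t-1,p)$ there is a *straight* arc to $(t,p)$ and a *crossing* arc to $(t,1-p)$. For a copy with variables $x',\lambda'$, the system $\mathrm{Par}(f_1,\dots,f_r;b)$ asks for a nonnegative flow of value $\lambda'$ from $(0,0)$ to $(r,b)$ in which the two crossing arcs of step $t$ together carry $f_t(x')$. When $r=0$, the system is empty for $b=0$ and reads $\lambda'=0$ for $b=1$.

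The system has size $O(r+1)$. It is feasible when $\lambda'=0$, and also when $\lambda'=1$ and $x'$ is a tour of parity $b$.

**Proposition 2.1** *Let $\bar x$ be the normalized point of a copy of positive weight that satisfies $\mathrm{Par}(f_1,\dots,f_r;b)$. If all but at most one of the numbers $f_t(\bar x)$ lie in $\{0,1\}$, then all of them do, and their sum has parity $b$.*

**Proof.** Decomposing the flow into paths writes $(f_t(\bar x))_t$ as a convex combination, with positive coefficients, of 0/1 vectors of parity $b$. All these vectors agree with $f_t(\bar x)$ wherever it equals 0 or 1. Their parity then forces them to agree in the remaining coordinate too. □

### 2.3 Enhancing the EC-MCF++ model (using perfect hashing)

Let $1\le q\le|A|$. Naor et al. [16] construct a family $\Phi$ of $e^qq^{O(\log q)}\log|A|$ maps $A\to\{1,\dots,q\}$ such that every set of at most $q$ arcs is mapped injectively by some member. The construction is deterministic and takes time polynomial in $|A|$ and $2^q$.

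The model HP($q$) contains (1) and one copy of SCF, with arc variables $x^{\varphi,\beta}$, for each $\varphi\in\Phi$ and $\beta\in\{0,1\}^q$. On this copy we impose

$$\mathrm{Par}\big((x_a)_{\varphi(a)=t};\ \beta_t\big)\qquad\text{for }t=1,\dots,q, \tag{2}$$

and we link the copies by

$$x=\sum_{\beta\in\{0,1\}^q}x^{\varphi,\beta}\qquad\text{for all }\varphi\in\Phi. \tag{3}$$

A tour is feasible: for each $\varphi$, put all the weight on its own parity vector $\beta$. By (3), HP($q$) dominates SCF, so it is a formulation. Since $2e<6$, its size is $O(6^qn^2\log n)$.

**Proposition 2.2** *Every point of $Q(\mathrm{HP}(q))$ with at most $q$ fractional coordinates belongs to $P$.*

**Proof.** Let $x$ be such a point, and choose $\varphi$ injective on its fractional coordinates. By (3), $x$ is a convex combination of the normalized points of the copies $(\varphi,\beta)$ of positive weight. These points lie in $[0,1]^A$, so they agree with $x$ wherever $x$ is integral. Each of them therefore has at most one fractional coordinate in each class of $\varphi$. By (2) and Proposition 2.1 it has none. It is thus an integral point of $Q(\mathrm{SCF})$, that is, a tour. □

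Suppose now that $x$ satisfies (1) and has at most $n+d$ nonzero coordinates. Let $\delta_i\ge1$ be the outdegree of node $i$ in its support. The number of fractional coordinates is

$$\sum_{i:\,\delta_i\ge2}\delta_i\le2\sum_i(\delta_i-1)\le2d .$$

Hence HP($2d$) is exact on every digraph with at most $n+d$ arcs.

For $n\ge8$ let $d_0=\lfloor\frac13\log n\rfloor$. We denote by HEC-MCF the model obtained by imposing EC-MCF++ and HP($2d_0$) on the same $x$ variables. Since $36^{d_0}\le n^{1.73}$, we obtain our first main result.

**Proposition 2.3** *HEC-MCF has size $|\text{EC-MCF++}|+o(n^4)$, dominates EC-MCF++, and is exact on every digraph with at most $n+\frac13\log n$ arcs.*

We show in Section 4 that this dominance is strict for large $n$.

### 2.4 Enhancing an arbitrary model (using random parity tests)

Even a vertex of a relaxation may have many fractional coordinates, and then Proposition 2.2 does not apply to it. On the other hand, fixing *any one* undecided variable lowers the dimension of a face. The next model uses this to avoid paying for the choice of a particular variable.

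For $i\in V$ and $1\le s\le\lceil\log n\rceil$, consider the sum of the $x_{ij}$ over those $j$ for which the $s$-th binary digit of $j-1$ is 1. We call these linear functions *labels* and number them $y_1,\dots,y_N$, where $N=n\lceil\log n\rceil$. Under (1) they take values in $[0,1]$. They are all integral if and only if $x$ is, because integral labels at $i$ determine every digit of any $j$ with $x_{ij}>0$.

Fix a formulation M and an integer $d\ge0$, and put

$$\ell=\lceil\log N\rceil,\qquad m=9(d+1),$$

$$Z=(d+1)(4N+2)^{(d+1)^2(2N+1)},\qquad K=n+\lceil\log Z\rceil .$$

A *table* is a family of sets $T_{j,r}\subseteq\{1,\dots,N\}$ indexed by $0\le j\le\ell$ and $1\le r\le m$. In a *random table*, each index belongs to $T_{j,r}$ with probability $2^{-j}$, and all choices are independent. A *history* is a sequence

$$\nu=\big((j_1,r_1,b_1),\dots,(j_k,r_k,b_k)\big),\qquad 0\le k\le d+1,$$

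with $\ell\ge j_1\ge\dots\ge j_k\ge0$, $\ 1\le r_1<\dots<r_k\le m$ and $b_1,\dots,b_k\in\{0,1\}$.

The model M[$d$] consists of M and of one block for each of $K$ independent random tables. A block has a copy of M, with variables $x^\nu,\lambda^\nu$, for every nonempty history $\nu$. If $(j,r,b)$ is the last entry of $\nu$, we impose on this copy

$$\mathrm{Par}\big((y_t)_{t\in T_{j,r}};\ b\big). \tag{4}$$

The empty history stands for M itself, with $x^\emptyset=x$ and $\lambda^\emptyset=1$. Whenever appending $(j,r,0)$ to a history $\nu$ gives a history, we require

$$x^\nu=x^{\nu,(j,r,0)}+x^{\nu,(j,r,1)} . \tag{5}$$

**Proposition 2.4** *For every choice of the tables, $\mathrm M[d]$ is a formulation that dominates $\mathrm M$. For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that $|\mathrm M[d]|\le C^{d+1}n^{1+\varepsilon}|\mathrm M|$.*

**Proof.** The model contains M, so it dominates M. Given a tour, extend it to a solution of M. Assign this solution, with weight 1, to every history in which all the parities are those of the tour. Assign zero to the other histories. Then (5) holds and the systems (4) are feasible. Thus M[$d$] is a formulation.

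For any $\eta>0$, the number of histories is

$$\sum_{k=0}^{d+1}\binom{\ell+k}{k}\binom mk2^k\le3^m\binom{\ell+d+1}{d+1}\le3^m(1+\eta)^\ell(1+1/\eta)^{d+1},$$

where both steps use the binomial theorem. Choose $1+\eta=2^{\varepsilon/2}$, so that $(1+\eta)^\ell\le(2N)^{\varepsilon/2}$. Each history contributes $O(|\mathrm M|)$ variables and constraints, because $N$ and $|A|$ are both $O(|\mathrm M|)$. There are $K=O((d+1)^2N\log N)$ blocks, and the bound follows. □

## 3 Comparing with the Godinho, Gouveia and Pesneau formulation

In this section we show that M[$d$] is exact on the low-dimensional faces of $Q(\mathrm M)$. We then take M to be EC-MCF++.

For a nonempty affine subspace $L\subseteq\mathbb R^A$, let $D(L)$ be the set of indices $t$ such that $y_t$ is neither identically 0 nor identically 1 on $L$. We call $L$ *settled* if it is empty or $D(L)=\emptyset$. A point of $Q(\mathrm M)$ that lies in a settled subspace is a tour.

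Suppose that $T\cap D(L)=\{t\}$. The other labels indexed by $T$ are 0/1 constants on $L$. So for each $b\in\{0,1\}$, exactly one value of $y_t$ in $\{0,1\}$ gives parity $b$ to the sum of the labels indexed by $T$. Let $L(T,b)$ be the part of $L$ on which $y_t$ takes this value. Since $t\in D(L)$, it is a proper affine subspace of $L$, possibly empty.

Let $L_0$ be a nonempty affine subspace of dimension at most $d$. Given a table and *answers* $b_1,\dots,b_{d+1}\in\{0,1\}$, the *run* from $L_0$ starts with $L=L_0$ and does the following for $r=1,\dots,m$.

1. If $L$ is settled, it does nothing.
2. Otherwise let $j=\lceil\log|D(L)|\rceil$. If $|T_{j,r}\cap D(L)|=1$, the step is a *success*. The run then takes the next unused answer $b$, records $(j,r,b)$ and replaces $L$ by $L(T_{j,r},b)$.

After $d+1$ successes $L$ is empty, so there are enough answers. The sets $D(L)$ only shrink, so the recorded sequence is a history. The table is *good* for $L_0$ if all $2^{d+1}$ runs end with a settled subspace.

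**Proposition 3.1** *Let $F$ be a nonempty face of $Q(\mathrm M)$ of dimension at most $d$. If one of the tables is good for the affine hull of $F$, then $\mathrm M[d]$ is exact on $F$.*

**Proof.** Consider the initial segments $\nu$ of the sequences recorded by the runs of the good table. Let $L_\nu$ be the subspace reached after $\nu$. If $L_\nu$ is not settled, another success occurs. Its pair $(j,r)$ depends only on $\nu$, and both answers are possible. The segments therefore form a finite binary tree whose leaves have settled subspaces.

The set $F_\nu=F\cap L_\nu$ is a face of $Q(\mathrm M)$, since it arises from $F$ by fixing labels at their bounds 0 or 1.

Take a solution of M[$d$] with $x\in F$. We claim that $x^\nu/\lambda^\nu\in F_\nu$ at every node of the tree with $\lambda^\nu>0$. This holds at the root.

Let $\nu'$ be a child of $\nu$ with last entry $(j,r,b)$ and $\lambda^{\nu'}>0$. By (5), $\lambda^\nu>0$, and $x^\nu/\lambda^\nu$ is a convex combination of points of $Q(\mathrm M)$ in which $\bar x=x^{\nu'}/\lambda^{\nu'}$ has a positive coefficient. By induction the combination lies in the face $F_\nu$, and hence so does $\bar x$. All but one of the labels indexed by $T_{j,r}$ are 0/1 constants on $L_\nu$. Proposition 2.1, applied to (4), now gives $\bar x\in L_\nu(T_{j,r},b)=L_{\nu'}$. This proves the claim.

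Applying (5) throughout the tree writes $x$ as the sum of the vectors $x^\nu$ at the leaves. The normalized points at the leaves are tours, so $x\in P$. □

**Proposition 3.2** *With probability at least $1-2^{-n}$, every nonempty affine subspace of dimension at most $d$ has a good table among the $K$ tables.*

**Proof.** We treat one subspace first and then count the essentially different subspaces.

*1. A random table is good for a fixed $L_0$ with probability at least $1/2$.*

Fix the answers. The subspace $L$ before step $r$ depends only on the sets $T_{j,r'}$ with $r'<r$. Condition on these sets and suppose that $L$ is not settled. Put $s=|D(L)|$ and $p=2^{-\lceil\log s\rceil}$.

If $s=1$, the step is certainly a success. Otherwise $u=sp$ lies in $(1/2,1]$. Using $\ln(1-p)\ge-p/(1-p)$ and $(s-1)p/(1-p)\le u$, the probability of success is

$$sp(1-p)^{s-1}\ge ue^{-u}\ge\tfrac12e^{-1/2}>0.3 .$$

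Let $X$ count the steps that are successes or that begin with a settled subspace. Conditioning step by step gives $\mathbb E\,2^{-X}\le0.85^m\le4^{-(d+1)}$, as $0.85^9<1/4$. A run that ends unsettled has $X\le d$. By Markov's inequality this has probability at most $2^d4^{-(d+1)}$. The sum over the $2^{d+1}$ sequences of answers is at most $1/2$.

*2. At most $Z$ subspaces need to be considered.*

Restrict the $2N+1$ functions $1,\ y_t,\ 1-y_t$ to $L_0$. The *type* of $L_0$ is the list of those subfamilies that are linearly dependent.

Every subspace $L$ in a run is obtained from $L_0$ by setting some of these functions, say $f_1,\dots,f_k$, to zero. It is empty if and only if $1$ lies in the span of $f_1,\dots,f_k$. If it is not empty, an affine function on $L_0$ vanishes on $L$ if and only if it lies in that span. So the type determines whether $L$ is empty, the set $D(L)$, and the values of the labels outside $D(L)$. By induction on the steps, subspaces of the same type have the same good tables.

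Let $\rho\le d+1$ be the dimension of the span of the $2N+1$ restricted functions. In a basis of that span they form a $\rho\times(2N+1)$ matrix of rank $\rho$. The type is determined by which $\rho\times\rho$ minors vanish.

Rónyai et al. [19] proved that $a$ polynomials of degree at most $\rho$ in $g$ variables have at most $\binom{a\rho+g}{g}\le(a\rho+1)^g$ zero-patterns. Here $a\le(2N+1)^\rho$ and $g=\rho(2N+1)$. This gives at most $(4N+2)^{\rho^2(2N+1)}$ types for each $\rho$, and at most $Z$ types in all.

By the two parts, the probability that some type has no good table is at most $Z2^{-K}\le2^{-n}$. □

Propositions 2.4, 3.1 and 3.2 together give our second main result.

**Proposition 3.3** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For every formulation $\mathrm M$ and every $d\ge0$, the formulation $\mathrm M[d]$ dominates $\mathrm M$ and has size at most $C^{d+1}n^{1+\varepsilon}|\mathrm M|$. With probability at least $1-2^{-n}$,*

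$$Q(\mathrm M[d])\cap F=P\cap F\quad\text{for every face $F$ of $Q(\mathrm M)$ with }\dim F\le d. \tag{6}$$

Property (6) implies exactness on every digraph $H$ with at most $n+d$ arcs. Indeed, the points of $Q(\mathrm M)$ that vanish outside $H$ form a face. If it is not empty, the $n$ outdegree equations in (1) involve disjoint nonempty sets of arcs of $H$, so its dimension is at most $d$.

Now apply Proposition 3.3 to EC-MCF++, with $\varepsilon/2$ in place of $\varepsilon$ and with $C\ge2$. Take $\theta_\varepsilon=\varepsilon/(2\log C)$ and $d=\lfloor\theta_\varepsilon\log n\rfloor$, and fix tables for which (6) holds. We denote the resulting model by REC-MCF. It does not depend on the costs.

**Proposition 3.4** *REC-MCF has size $O(n^{5+\varepsilon})$ and dominates EC-MCF++. Suppose that $v(\text{EC-MCF++}_L)<\mathrm{OPT}$ and that the optimal face of $Q(\text{EC-MCF++})$ has dimension at most $\theta_\varepsilon\log n$. Then*

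$$v(\text{REC-MCF}_L)>v(\text{EC-MCF++}_L).$$

**Proof.** The size bound follows from $C^d\le n^{\varepsilon/2}$. If the two bounds were equal, an optimal point of $Q(\text{REC-MCF})$ would lie in the optimal face of $Q(\text{EC-MCF++})$. By (6) it would belong to $P$, so its cost would be at least OPT, a contradiction. □

A cost vector is orthogonal to the directions of its optimal face. The cost vectors that fail the dimension hypothesis therefore lie in finitely many linear subspaces, each of codimension greater than $\theta_\varepsilon\log n$.

## 4 Comparing with symmetric formulations

A formulation is *symmetric* if, for every permutation $\sigma$ of $V$ that fixes node 1, some permutation of the variables sends each $x_{ij}$ to $x_{\sigma(i)\sigma(j)}$ and preserves both the set of equations and the set of inequalities. For EC-MCF++ it suffices to apply $\sigma$ to every node index. Symmetry is preserved when two symmetric models are imposed together, and when a level of the Sherali–Adams hierarchy is applied.

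In this section we build a sparse digraph on which no small symmetric formulation is exact. We begin with a construction that is used again in Section 5.

A *switch system* consists of disjoint nonempty sets $S_1,\dots,S_s$ of *options*, called *switches*, and of a set of *links*. Each link joins two options from different switches, and each switch has at most one option without links. A *selection* picks one option from each switch. It is *feasible* if it picks exactly one of the two options of every link. The *weight* $W$ of the system is four times the number of links, plus the number of options, plus one.

For $n\ge W$ we define a digraph $H$ on $V$ as follows. The links play the role of the exclusive-or gadgets used in Hamiltonicity reductions, as in [9].

- There are *hubs* $h_0=1,h_1,\dots,h_s$.
- Each link has four nodes $a_1,a_2,a_3,a_4$, with arcs in both directions between consecutive ones. One of its two options is given the direction from $a_1$ to $a_4$, and the other the reverse direction.
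- For each option in $S_i$ we add the arcs of a path from $h_{i-1}$ to $h_i$ that traverses its links in a fixed order, each in the direction given to that option. An option without links becomes a single arc.
- A directed path from $h_s$ to $h_0$ passes through all the remaining nodes.

**Proposition 4.1** *The digraph $H$ has at most $n+W$ arcs, and its tours correspond bijectively to the feasible selections. An option is picked if and only if the tour uses the first arc of its path.*

**Proof.** With $l$ links and $o$ options, the number of arcs is $6l+(2l+o)+(n-s-4l)\le n+W$.

In a link, $a_2$ and $a_3$ have only two neighbours each. A tour therefore visits the four nodes consecutively, in one of the two directions. Each end of a link has one arc entering from outside and one arc leaving to the outside. The arc entering at one end and the arc leaving at the other belong to the same option.

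Consequently, a tour that leaves $h_{i-1}$ follows the whole path of one option up to $h_i$. The chosen paths visit every node once if and only if the selection is feasible. Finally, the first arc of an option's path lies on no other option's path. □

Next we need an inconsistent parity system that looks consistent locally. There is a constant $0<\alpha\le1$ such that, for every large even $p$, some cubic graph $(U,E)$ on $p$ vertices satisfies $|\delta(X)|\ge\alpha|X|$ for all $X\subseteq U$ with $|X|\le p/2$ (Bollobás [5]). Here $\delta(X)$ is the set of edges with exactly one end in $X$.

Fix $u_0\in U$. A vector $\xi\in\{0,1\}^E$ *satisfies* $u_0$ if its sum over $\delta(u_0)$ is odd. It satisfies another vertex $u$ if its sum over $\delta(u)$ is even. Adding these conditions shows that no $\xi$ satisfies every vertex.

Let $\chi_X(\xi)$ be $-1$ if $X$ contains an odd number of unsatisfied vertices, and $1$ otherwise. Following Grigoriev [13], define the signed weights

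$$\mu(\xi)=2^{-|E|}\sum_{|X|\le p/2}\chi_X(\xi).$$

**Proposition 4.2** *The weights $\mu(\xi)$ sum to 1. Let $f(\xi)$ depend only on the coordinates in a set $J\subseteq E$ with $|J|\le\alpha p/4$.*

*(a) If $f\ge0$, then $\sum_\xi\mu(\xi)f(\xi)\ge0$.*

*(b) If $\delta(u)\subseteq J$ and $f(\xi)=0$ whenever $\xi$ satisfies $u$, then $\sum_\xi\mu(\xi)f(\xi)=0$.*

**Proof.** Up to a sign that does not depend on $\xi$, we have $\chi_X(\xi)=\prod_{e\in\delta(X)}(-1)^{\xi_e}$. If $\delta(X)$ has an edge outside $J$, flipping that edge shows that $\sum_\xi\chi_X(\xi)f(\xi)=0$. With $\mathcal X=\{X:|X|\le p/2,\ \delta(X)\subseteq J\}$ we therefore have

$$\sum_\xi\mu(\xi)f(\xi)=2^{-|E|}\sum_\xi f(\xi)\sum_{X\in\mathcal X}\chi_X(\xi).$$

Every $X\in\mathcal X$ has $|X|\le|J|/\alpha\le p/4$, so $\mathcal X$ is a group under symmetric difference. For fixed $\xi$, the map $X\mapsto\chi_X(\xi)$ is a character of this group. The inner sum is thus $|\mathcal X|$ if all its terms equal 1, and 0 otherwise. This proves (a).

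In (b) we have $\{u\}\in\mathcal X$, so the inner sum vanishes whenever $u$ is unsatisfied. Finally, $J=\emptyset$ gives $\mathcal X=\{\emptyset\}$, and taking $f=1$ shows that the weights sum to 1. □

We also use the following fact (Yannakakis [24]; see also Section 5.2 of [7]). If $n'$ is sufficiently large and $1\le k<n'/4$, then every subgroup of index at most $\binom{n'}k$ in the symmetric group on $n'$ points contains all the even permutations that fix, pointwise, some set of at most $k$ points.

**Proposition 4.3** *There are constants $\gamma>0$ and $d_1$ such that, for $d_1\le d\le n$, there exist digraphs $H\subseteq H^+$ on $V$ with the following properties. The digraph $H^+$ has at most $n+d$ arcs and contains a tour, while $H$ contains no tour. For every symmetric formulation $\mathrm M$ with at most $(n/d)^{\gamma d}$ inequalities, some point of $Q(\mathrm M)$ vanishes outside $H$.*

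**Proof.** Let $p$ be the largest even integer with $101p+71\le d$, and let $k=\lfloor\alpha p/12\rfloor$. For suitable $d_1$ and $\gamma$ we have

$$\max\{3,\gamma d\}\le k<\frac{n-1}4,\qquad \binom{n-1}k\ge\Big(\frac{n-1}{k}\Big)^k\ge(n/d)^{\gamma d}.$$

Take a cubic graph $(U,E)$ on $p$ vertices as above.

*1. The digraph $H$.* We use three kinds of switches.

- Each edge $e$ has a switch with options $(e,0)$ and $(e,1)$.
- For each vertex $u$ and each of the four vectors $\tau\in\{0,1\}^{\delta(u)}$ that satisfy $u$, there is a switch with options on$(u,\tau)$ and off$(u,\tau)$.
- For each $u$, each $e\in\delta(u)$ and each $b\in\{0,1\}$, there is a *checking* switch with three options, each having one link. The three links lead to $(e,b)$ and to the two options off$(u,\tau)$ with $\tau_e=b$. We call these three the *partners* of the switch.

Each vertex thus owns 10 switches and 18 links. We list the edge switches first, and then the switches of each vertex consecutively. The weight is $101p+1$. Let $H$ be the digraph of this system.

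Suppose that a selection is feasible, and let its edge options be $(e,\xi_e)$. Each checking switch has exactly one partner that is not picked. For $b\ne\xi_e$ that partner is $(e,b)$, so every $\tau$ with $\tau_e\ne\xi_e$ is off. For $b=\xi_e$ the same condition shows that some $\tau$ is on. This $\tau$ agrees with $\xi$ on all of $\delta(u)$. Hence $\xi$ satisfies every vertex, which is impossible. So $H$ contains no tour.

*2. A tour $\pi_\xi$ of the complete digraph for each $\xi\in\{0,1\}^E$.* The tour first follows the options $(e,\xi_e)$, each of which traverses two links. This leaves 15 unvisited links at each vertex $u$. The stretch of the tour across the ten switches of $u$ is defined in two cases.

- Suppose that $\xi$ satisfies $u$. Switch on the restriction of $\xi$ to $\delta(u)$, and switch off the other three vectors. In each checking switch, take the unique option whose partner is not picked. These paths lie in $H$ and traverse each of the 15 links once.
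- Suppose that $\xi$ does not satisfy $u$. Traverse the 15 links in a fixed order, each from $a_1$ to $a_4$, and then visit the next ten hubs in order. Arcs outside $H$ are allowed here.

The tour ends with the path from $h_s$ to $h_0$. These tours have three properties.

(i) *The position of any node depends on at most three coordinates of $\xi$.* Every edge stretch has 9 arcs and every vertex stretch has 70, whatever $\xi$ is. So the positions of the link nodes of $u$, and of the hubs inside its stretch, depend only on the coordinates in $\delta(u)$. All other positions are constant.

(ii) *Any two of the tours differ by an even permutation of the nodes.* The nodes outside the links always appear in the same order, and each link occupies four consecutive positions. Reversing a block of four is an even permutation, and so is moving it past other nodes.

(iii) *For each arc $a\notin H$ there is a vertex $u$ such that $\pi_\xi$ avoids $a$ whenever $\xi$ satisfies $u$.* Such an arc can occur only in the stretch of an unsatisfied vertex. Its tail is then a link node of that vertex, or a hub at which one of its switches starts. So the tail determines the vertex.

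The vector $\xi=0$ satisfies every vertex except $u_0$. Let $H^+$ consist of $H$ and the arcs of $\pi_0$. It has at most $n+101p+71\le n+d$ arcs.

*3. Lifting the tours.* Let M be as in the statement. Let $\mathcal G$ be the group of all permutations of the variables that preserve the equations and the inequalities of M and act on $x$ by a relabelling of $V\setminus\{1\}$. It maps onto the symmetric group of $V\setminus\{1\}$. Let $\mathcal G_0$ be the kernel.

Extend one tour $\pi^*$ to a solution $\omega^*$ of M. After averaging over $\mathcal G_0$, we may assume that $\mathcal G_0$ fixes $\omega^*$. Every tour equals $\sigma\pi^*$ for a unique relabelling $\sigma$. Define $\omega(\sigma\pi^*)=\kappa\omega^*$, where $\kappa\in\mathcal G$ is any element that maps to $\sigma$. Then $\omega(\pi)$ is a well defined solution of M that extends $\pi$, and $\omega(\sigma\pi)=\kappa\,\omega(\pi)$ whenever $\kappa$ maps to $\sigma$.

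Consider one inequality of M. Its orbit has at most $\binom{n-1}k$ elements. So its stabilizer in $\mathcal G$, and the image of this stabilizer in the symmetric group, have index at most $\binom{n-1}k$. Hence there is a set $B$ of at most $k$ nodes such that the slack of the inequality at $\omega(\pi)$ is unchanged by even relabellings that fix $B$ pointwise.

By (ii), the slack at $\omega(\pi_\xi)$ depends only on the positions of the nodes of $B$. By (i), it depends on at most $3k\le\alpha p/4$ coordinates of $\xi$.

*4. The fractional point.* Let

$$\bar\omega=\sum_\xi\mu(\xi)\,\omega(\pi_\xi).$$

The weights sum to 1, so $\bar\omega$ satisfies the equations of M. By part 3 and Proposition 4.2(a), it satisfies the inequalities.

Let $a\notin H$, and let $u$ be the vertex given by (iii). By (i), whether $\pi_\xi$ uses $a$ depends on at most six coordinates. Together with $\delta(u)$ they form a set $J$ of at most $9\le3k$ edges. Proposition 4.2(b) shows that the coordinate $x_a$ of $\bar\omega$ is zero. □

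We now express this in terms of linear programming bounds.

**Proposition 4.4** *There is a constant $\theta>0$ such that, for every large $n$, some instance with nonnegative costs satisfies*

$$v(\text{HEC-MCF}_L)=\mathrm{OPT}>0\qquad\text{and}\qquad v(\mathrm M_L)=0$$

*for all symmetric formulations $\mathrm M$ with at most $n^{\theta\log n}$ inequalities. The same holds for REC-MCF, with $\theta$ depending on $\varepsilon$.*

**Proof.** Apply Proposition 4.3 with $d=d_0$, so that $(n/d)^{\gamma d}=n^{\Omega(\log n)}$. Give cost 0 to the arcs of $H$, cost 1 to those of $H^+\setminus H$, and cost $R\ge1$ to all others. Then $1\le\mathrm{OPT}\le n$, and $v(\mathrm M_L)=0$ for the formulations in question.

The polytope $Q(\text{HEC-MCF})$ has finitely many vertices. For large $R$, every vertex with a positive coordinate outside $H^+$ costs more than $n$. An optimal vertex therefore vanishes outside $H^+$, and it belongs to $P$ by Proposition 2.3.

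For REC-MCF, take $d=\lfloor\theta_\varepsilon\log n\rfloor$ and use the remark after Proposition 3.3. □

In particular, both models strictly dominate EC-MCF++ for large $n$. The same argument shows that, for large $n$, adding the $o(n^4)$ variables and constraints of HP($2d_0$) strictly strengthens *any* compact symmetric formulation.

The costs above need not satisfy the triangle inequality. Adding a large constant to every arc makes them do so and shifts all bounds equally. The strict inequalities survive this change, although the relative gaps do not.

## 5 Comparing with arbitrary formulations

The sizes of HP($2d$) and M[$d$] grow exponentially with $d$. In this section we show that this cannot be avoided, with or without symmetry.

We use Main Theorem 4 of Pelleriti and Pokutta [18], in its exact case. It gives constants $\Delta$ and $\beta>0$ such that, for every large $p$, some graph on $p$ vertices with maximum degree at most $\Delta$ has the following property: every extended formulation of its stable set polytope has at least $2^{\beta p}$ inequalities.

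**Proposition 5.1** *There are constants $\gamma'>0$ and $d_2$ such that, for $d_2\le d\le n$, every formulation that is exact on all digraphs with at most $n+d$ arcs has at least $2^{\gamma'd}$ inequalities.*

**Proof.** Take such a graph on $p$ vertices. Give each vertex $u$ a switch with options in$(u)$ and out$(u)$. For each set $Y$ that is an edge or a single vertex, create a further switch. It has one option without links and, for each $u\in Y$, one option linked to out$(u)$.

In a feasible selection, an option linked to out$(u)$ is picked exactly when in$(u)$ is picked. Since the switch of an edge picks only one option, the feasible selections correspond to the stable sets.

The weight of the system is $O(p)$, so we can choose $p=\Omega(d)$ with weight at most $d$. Let $H$ be the digraph of Proposition 4.1, and let M be exact on $H$. Add to M the equations $x_a=0$ for $a\notin H$, and project onto the first arcs of the options in$(u)$. The result is the stable set polytope, and no inequality has been added. Hence M has at least $2^{\beta p}$ inequalities. □

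By the remark after Proposition 3.3, the same lower bound holds for every formulation that dominates a given formulation and is exact on all its faces of dimension at most $d$.

## 6 Updated Classification and Conclusions

Combining Propositions 2.3, 3.4 and 4.4 with the dominance results of [11], we have for large $n$

$$\left.\begin{array}{l}Q(\text{HEC-MCF})\\ Q(\text{REC-MCF})\end{array}\right\}\ \subsetneq\ Q(\text{EC-MCF++})\ \subseteq\ Q(\text{FGG})\cap Q(\text{SD})\cap Q(\text{SST}).$$

Table 1 measures each model by the largest $d$ for which it is exact on all digraphs with at most $n+d$ arcs.

| Model | Size | Largest $d$ | Propositions |
|---|---|---|---|
| EC-MCF++ | $O(n^4)$ | $O(1)$ | 4.3 |
| Any compact symmetric model | $n^{O(1)}$ | $O(1)$ | 4.3 |
| HEC-MCF | $O(n^4)$ | $\Theta(\log n)$ | 2.3, 5.1 |
| REC-MCF | $O(n^{5+\varepsilon})$ | $\Theta(\log n)$ | 3.3, 5.1 |
| Any compact model | $n^{O(1)}$ | $O(\log n)$ | 5.1 |

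*Table 1: Exactness on sparse digraphs.*

We close with three comments. First, Proposition 3.3 applies to every formulation, symmetric or not. The strict improvement of Proposition 3.4 is therefore also available over the models of [4, 12, 15] and their combinations, under the same hypothesis on the optimal face and with a factor $O(n^{1+\varepsilon})$ in size.

Second, our results are theoretical. The constants in Section 2.4 are large, and we report no computations. Proposition 3.4 does not say by how much the bound increases, and we claim no improvement in the worst-case gap for metric costs.

Third, HEC-MCF is deterministic, whereas the tables of M[$d$] are random. We leave open whether property (6) can be obtained by a deterministic construction in time $2^{O(d)}$ times a polynomial in the size of M.
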